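# Learning Decision Lists of Unbounded Width in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jackson's Harmonic Sieve learns DNF formulas in polynomial time from membership queries under the uniform distribution. Krause questioned whether it extends to decision lists whose rules are arbitrary conjunctions. We show that these lists are learnable in polynomial time, by a different algorithm. More generally, each rule may test a CNF formula with any number of clauses of constant size, together with $k$ parity constraints on any number of variables. Lists of $s$ such rules are learned to error $\varepsilon$ from non-adaptive queries in time $\mathrm{poly}(n,s,2^k,1/\varepsilon)$. The main tool is an algebraic correction step that stops errors from compounding along the list. We also show that the weak-learning property behind the Harmonic Sieve fails for decision lists, even under distributions that exceed the uniform one by only a polylogarithmic factor.

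## 1 Introduction

A decision list labels an input by the first rule whose test the input satisfies. Rivest [16] introduced the model and showed that lists whose tests are conjunctions of at most $w$ literals are PAC learnable in time $n^{O(w)}$. Dropping the bound on the width gives the *AND-decision lists*, which contain both DNF and CNF formulas. Jackson [10] learned these two subclasses in polynomial time, using membership queries under the uniform distribution.

The order of the rules makes lists harder to handle than formulas. A term of a DNF formula forces the label wherever it is satisfied. A rule of a list does so only after the inputs caught by earlier rules have been removed. If a learner removes them approximately, the leftover inputs act as label noise for the later rules. The natural bound on this noise grows by a polynomial factor each time the label changes along the list.

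### 1.1 Our Contributions

Jackson's algorithm relies on writing a DNF formula as a threshold of parities with small weights. Krause [12] proved that some short AND-decision lists need exponentially many parities in any threshold representation, and questioned whether Jackson's algorithm can be applied to them. To our knowledge, the underlying problem has remained open:

> *Are AND-decision lists of polynomial length learnable in polynomial time with membership queries under the uniform distribution?*

**Learning Lists of Unbounded Width:** We answer this question positively, for a larger class (Theorem 7). A test may consist of an arbitrary $c$-CNF formula, for constant $c$, together with $k$ affine equations over $\mathbb F_2$. For lists of length $s$ the running time is $\mathrm{poly}(n,s,2^k,1/\varepsilon)$, however often the labels alternate. AND-decision lists are the case $c=1$, $k=0$.

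The main technical step (Theorem 3) takes a set $N$, given by queries, and builds a small circuit that accepts almost all of $N$. Each affine subspace of low codimension that nearly avoids $N$ avoids the accepted set with a polynomially better bound. The algorithm does not need to find these subspaces.

**A Lower Bound for Parity Weak Learners:** We construct AND-decision lists of linear length that have no inverse-polynomial correlation, of any prescribed exponent, with any parity (Theorem 9). The distributions we use exceed the uniform one by only a polylogarithmic factor. Jackson's analysis therefore cannot be recovered by restricting the booster to distributions of bounded density.

### 1.2 Related Work

An AND-decision list of length $s$ is a depth-three circuit with $O(s)$ gates. For $s,1/\varepsilon=\mathrm{poly}(n)$, the best earlier bound we know of is the $n^{O(\log n/\log\log n)}$ algorithm of Gheorghiu [5] for such circuits. Lists with parity constraints lie in $\mathsf{AC}^0[\oplus]$, which Carmosino et al. [3] learn in quasi-polynomial time. Lovett, Wu and Zhang [13] showed that narrow decision lists are approximated by short ones, and derived a learning algorithm for the special case of DNF formulas.

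Several parts of our algorithm have precedents. Taking hulls of positive and negative examples in turn is the method of Helmbold, Sloan and Warmuth [9] for nested differences. Kalai, Kanade and Mansour [11] learn with one-sided error from Fourier information, and Feldman [4] learns DNF formulas by matching Fourier coefficients. Our Lemma 5 is an instance of the boosting argument of Trevisan, Tulsiani and Vadhan [19], with a calibration test added as in Gopalan et al. [7]. Restricting to a random affine subspace is standard in the testing and correction of Reed–Muller codes [1]. The one-sided correction in Lemma 6 appears to be new.

To remove the width bound we use the two-block case of Gheorghiu's Cartesian grid [5], in which predictions along columns serve as labels along rows. That work uses the grid to preserve correlations. Our row learner tolerates very few wrong labels, so we add a validation step that turns failed columns into erasures. Lemma 8 is a switching lemma for mild restrictions, of the kind proved by Segerlind, Buss and Impagliazzo [17]. We prove it by induction on variable-disjoint clauses, in the form that Gourdeau et al. [8] use to bound Hamming neighbourhoods of CNF formulas.

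## 2 Problem Set Up

This section fixes the learning model, the concept classes and the notation.

### 2.1 Learning with Membership Queries

We identify $\{0,1\}^n$ with $\mathbb F_2^n$ and write $\mu$ for the uniform measure. Labels are $\pm1$ and logarithms are to base two. A *membership query* returns the value of a function, or of the indicator of a set, at a chosen point. An algorithm is *non-adaptive* if its query points depend only on its parameters and its random bits.

**Definition 1.** An algorithm *learns* a class $\mathcal C$ if, given $0<\varepsilon,\delta\le1/2$, the parameters of $\mathcal C$ and membership queries to any $f\in\mathcal C$, it outputs a circuit $h$ that satisfies $\mu(h\ne f)\le\varepsilon$ with probability at least $1-\delta$.

### 2.2 Concept Classes and Fourier Notation

A *decision list* of length $s$ is a sequence $(T_1,v_1),\dots,(T_s,v_s)$ of tests $T_i\subseteq\mathbb F_2^n$ and labels $v_i\in\{-1,1\}$, in which some test is the whole cube. Its value at $x$ is $v_i$ for the least $i$ with $x\in T_i$. A $c$-CNF formula is a conjunction of clauses with at most $c$ literals each. In particular, a $0$-CNF formula is a constant.

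**Definition 2.** A *$(c,k)$-test* is the set of points that satisfy a given $c$-CNF formula and at most $k$ given affine equations over $\mathbb F_2$. The class $\mathsf{DL}(c,k,s)$ consists of the functions computed by lists of at most $s$ such tests.

Neither the number of clauses nor the number of variables in an equation is restricted. The AND-decision lists of length at most $s$ form $\mathsf{DL}(1,0,s)$. A $(0,k)$-test is either empty or an affine subspace of codimension at most $k$.

Write $\langle\phi,\psi\rangle=\mathbb E_{x\sim\mu}[\phi(x)\psi(x)]$, $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ and $\hat\phi(S)=\langle\phi,\chi_S\rangle$. We use two facts about an affine subspace $V$ of codimension $j$. Over $\mathbb F_2$, its indicator $1_V$ is a polynomial of degree at most $j$. Over the reals, $1_V$ is a product of $j$ factors $(1\pm\chi_S)/2$. It is thus an average of signed parities, so

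$$|\langle\phi,1_V\rangle|\le\max_S|\hat\phi(S)|\qquad\text{for every real-valued }\phi.\tag{1}$$

## 3 Covering a Set while Avoiding Affine Subspaces

In this section we construct the covering sets used by the learner. The important feature of the following theorem is that the overlap with $V$ may be as large as $Q\beta$ in the hypothesis, but is only $\beta/Q$ in the conclusion. The theorem can therefore be applied repeatedly with the same parameters.

**Theorem 3.** *Let $Q\ge2$ be a power of two and let $\beta=Q^{-13}$. There is a non-adaptive algorithm that, given queries to any $N\subseteq\mathbb F_2^n$, runs in time $\mathrm{poly}(n,Q)$ and outputs a circuit for a set $H$ with the following properties.*

1. $\mathbb E\,\mu(N\setminus H)\le3/Q$.
2. *If $V$ is an affine subspace of codimension at most $\log Q$ and $\mu(N\cap V)\le Q\beta$, then $\mathbb E\,\mu(H\cap V)\le\beta/Q$.*

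This gives a learner for lists of affine subspaces. For use in Section 4, we allow a few wrong labels and any number of erased ones. An erased label is denoted by $0$.

**Corollary 4.** *Given $k$, $s$ and $\varepsilon$, let $Q$ be the least power of two that is at least $\max\{2^k,11s^2/\varepsilon\}$, and put $\beta(k,s,\varepsilon)=Q^{-13}$. There is a non-adaptive algorithm that, given queries to any $g:\mathbb F_2^n\to\{-1,0,1\}$, runs in time $\mathrm{poly}(n,Q)$ and outputs a circuit $h:\mathbb F_2^n\to\{-1,1\}$. If $\mu(g=-f)\le\beta(k,s,\varepsilon)$ for some $f\in\mathsf{DL}(0,k,s)$, then*

$$\mathbb E\,\mu(h=-g)\le\varepsilon.$$

Theorem 3 rests on two lemmas. The first replaces $N$ by an explicit set, at the price of a larger overlap with each subspace. Its proof uses standard methods and appears in Appendix B.

**Lemma 5.** *Let $\eta,\theta,\delta\in(0,1)$ be negative powers of two. There is a non-adaptive algorithm that, given queries to $N\subseteq\mathbb F_2^n$, runs in time $\mathrm{poly}(n,1/\eta,1/\theta,\log(1/\delta))$ and outputs a circuit for a set $G$. With probability at least $1-\delta$,*

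$$\mu(N\setminus G)\le\eta+\theta\qquad\text{and}\qquad\mu(G\cap V)\le\frac{\mu(N\cap V)+\theta}{\eta}\quad\text{for all affine subspaces }V.$$

The second lemma deletes a small part of an explicit set, and roughly squares its overlap with each subspace.

**Lemma 6.** *Given integers $k,\ell\ge1$ and a circuit for $G\subseteq\mathbb F_2^n$, one can construct a circuit for a random subset $H\subseteq G$ such that*

1. *$\mu(G\setminus H)\le2^k(3/4)^\ell$ always holds, and*
2. *$\mathbb E\,\mu(H\cap V)\le2^\ell\mu(G\cap V)^2$ for every affine subspace $V$ of codimension at most $k$.*

*The construction takes time polynomial in $n$, $2^\ell$ and the size of the given circuit.*

*Proof.* Call a point $u$ of a set $Y\subseteq\mathbb F_2^\ell$ *isolated* if some polynomial over $\mathbb F_2$ of degree at most $k$ equals $1$ at $u$ and vanishes on $Y\setminus\{u\}$. The polynomials that isolate different points are linearly independent as functions on $Y$. The number of isolated points is therefore at most

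$$\sum_{j\le k}\binom\ell j\le2^k\sum_{j}\binom\ell j2^{-j}=2^k(3/2)^\ell.\tag{2}$$

Choose a uniformly random linear map $M:\mathbb F_2^\ell\to\mathbb F_2^n$, and define

$$G_x=\{u\in\mathbb F_2^\ell:x+Mu\in G\},\qquad H=\{x\in G:0\text{ is not isolated in }G_x\}.$$

To decide whether $x\in H$, we evaluate $G$ at $2^\ell$ points and solve a linear system in the at most $2^\ell$ coefficients of a multilinear polynomial. This gives the required circuit.

For the first claim, fix $M$. We have $G_{x+Mu}=G_x+u$, and translation preserves degree. Hence $x+Mu\in G\setminus H$ exactly when $u$ is an isolated point of $G_x$. For uniform $x$, each point $x+Mu$ is uniform. Summing over $u$ and applying (2) gives

$$2^\ell\mu(G\setminus H)=\mathbb E_x\big[\text{number of isolated points of }G_x\big]\le2^k(3/2)^\ell.$$

For the second claim, fix $x\in G\cap V$. The polynomial $u\mapsto1_V(x+Mu)$ has degree at most $k$ and equals $1$ at $0$. It isolates $0$ in $G_x$ unless $x+Mu\in G\cap V$ for some $u\ne0$. For each $u\neq0$, the point $x+Mu$ is uniform over the choice of $M$. Thus $\Pr_M(x\in H)\le2^\ell\mu(G\cap V)$. Since $H\cap V\subseteq G\cap V$, averaging over $x$ proves the claim. ∎

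We now combine the lemmas. The first loses a fixed power of $Q$, and the squaring in the second more than recovers this loss once $\beta$ is small enough.

*Proof of Theorem 3.* Apply Lemma 5 to $N$ with $\eta=1/Q$, $\theta=\beta$ and $\delta=Q^{-15}$. Apply Lemma 6 to its output $G$ with $k=\log Q$ and $\ell=5\log Q$.

As $(3/4)^5<1/4$, we have $\mu(G\setminus H)\le1/Q$. Consequently

$$\mathbb E\,\mu(N\setminus H)\le\frac1Q+\beta+\delta+\frac1Q\le\frac3Q.$$

Let $V$ be as in the second claim. When the algorithm of Lemma 5 succeeds, $\mu(G\cap V)\le Q(Q+1)\beta\le Q^3\beta$. Therefore

$$\mathbb E\,\mu(H\cap V)\le Q^5(Q^3\beta)^2+\delta=2Q^{-15}\le\beta/Q.\qquad∎$$

*Proof of Corollary 4.* Write $\beta=Q^{-13}$, $r=2s$ and $v_i=(-1)^i$.

*Algorithm.* Let $A_0=\mathbb F_2^n$. For $i=1,\dots,r$, apply Theorem 3 with fresh randomness to

$$N_i=\{x\in A_{i-1}:g(x)=-v_i\},$$

and call the output $A_i$. Set $h(x)=v_i$ for the least $i$ with $x\notin A_i$, and $h(x)=1$ if there is no such $i$.

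A query to $N_i$ needs one evaluation of $A_{i-1}$ and one query to $g$ at the same point, so the algorithm is non-adaptive. The size bound in Theorem 3 does not depend on the input set. Every $A_i$ thus has a circuit of size $\mathrm{poly}(n,Q)$, and the time bound follows.

*Invariant.* By inserting rules with empty tests, write $f$ as a list $(V_1,v_1),\dots,(V_r,v_r)$ with the alternating labels above. Let $\mathcal E_i$ be the event that

$$\mu(A_i\cap V_j)\le\beta\qquad\text{for all }j\le i.$$

The event $\mathcal E_0$ holds trivially. Fix an outcome of the first $i-1$ rounds in which $\mathcal E_{i-1}$ holds. For $j<i$ we have $\mu(N_i\cap V_j)\le\beta$, because $N_i\subseteq A_{i-1}$.

Now take $x\in N_i\cap V_i$. Either $x\in A_{i-1}\cap V_j$ for some $j<i$, or rule $i$ is the first that $x$ satisfies. In the latter case $f(x)=v_i=-g(x)$. It follows that

$$\mu(N_i\cap V_i)\le(i-1)\beta+\mu(g=-f)\le i\beta\le Q\beta.$$

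Theorem 3 therefore applies to every nonempty $V_j$ with $j\le i$. By Markov's inequality and a union bound, $\mathcal E_i$ fails with conditional probability at most $i/Q$. So $\mathcal E_r$ fails with probability at most $r^2/Q$. One of the tests is the whole cube, and hence $\mathcal E_r$ implies $\mu(A_r)\le\beta$.

*Error.* Suppose that $h(x)=-g(x)$ and $x\notin A_r$. Let $i$ be least with $x\notin A_i$. Then $x\in A_{i-1}$ and $g(x)=-v_i$, so $x\in N_i\setminus A_i$. The first claim of Theorem 3 holds for every input set, and we obtain

$$\mathbb E\,\mu(h=-g)\le\sum_{i=1}^r\mathbb E\,\mu(N_i\setminus A_i)+\mathbb E\,\mu(A_r)\le\frac{3r}Q+\beta+\frac{r^2}Q\le\frac{11s^2}Q\le\varepsilon.\qquad∎$$

## 4 Learning Lists of Unbounded Width

This section proves our main result.

**Theorem 7.** *For every fixed $c$, there is a non-adaptive algorithm that learns $\mathsf{DL}(c,k,s)$ in time $\mathrm{poly}(n,s,2^k,1/\varepsilon,\log(1/\delta))$. In particular, AND-decision lists of length $s$ are learnable in time $\mathrm{poly}(n,s,1/\varepsilon,\log(1/\delta))$.*

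Even for AND-decision lists, the theorem does not follow from Corollary 4 by discarding the wide rules. Discarding those of width above $w$ may change a fraction of the labels of order $s2^{-w}$. The learner for width $w$ tolerates at most a $2^{-13w}$ fraction, so no choice of $w$ works. We instead pass to subcubes on which the target is exactly a list of subspaces of low codimension.

A *half restriction* $\rho$ treats the variables independently. Each is left free with probability $1/2$ and is otherwise fixed to a uniform bit.

**Lemma 8.** *For every $c\ge0$ there is an integer $K_c$ with the following property. For every $c$-CNF formula $\varphi$ and every integer $t\ge1$, with probability at least $1-2^{-t}$ over a half restriction $\rho$, the function $\varphi|_\rho$ has a decision tree of depth at most $K_ct$.*

*Proof.* We use induction on $c$, starting from $K_0=0$. Let $c\ge1$. Delete any tautological clauses. We may assume that no clause is empty, since otherwise $\varphi$ is constant. Let $\mathcal M$ be a maximal family of clauses on pairwise disjoint sets of variables.

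(i) Suppose that $|\mathcal M|\ge4^ct$. The clauses of $\mathcal M$ are falsified by $\rho$ independently, each with probability at least $4^{-c}$. So $\varphi|_\rho$ is constant except with probability at most $e^{-t}$.

(ii) Otherwise the set $U$ of variables in $\mathcal M$ has size $m\le c4^ct$. By maximality, $U$ meets every clause. Each assignment $a$ to $U$ therefore leaves a $(c-1)$-CNF formula $\varphi_a$. Apply the induction hypothesis with $t+m$, and take a union bound over the $2^m$ assignments. With probability at least $1-2^{-t}$, every $\varphi_a|_\rho$ has a tree of depth at most $K_{c-1}(t+m)$. To compute $\varphi|_\rho$, query the free variables of $U$ and then follow the appropriate tree.

In both cases $K_c=c4^c+K_{c-1}(1+c4^c)$ suffices. ∎

To use the lemma, we split the variables at random and view the target as a matrix. Corollary 4 applies to most rows and most columns. During training we learn the columns that the row learner will query. These supply labels for the row of any test point. A column whose hypothesis fails validation is erased.

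*Proof of Theorem 7.* Let $f\in\mathsf{DL}(c,k,s)$. We first construct a hypothesis with expected error at most $6\varepsilon$. Put

$$t=\lceil\log(s/\varepsilon)\rceil,\qquad k'=k+K_ct,\qquad s'=s2^{K_ct}.$$

*Rows and columns.* Place each coordinate in $I$ or $J$, uniformly and independently. Write $x=(a,b)$ with $a\in\mathbb F_2^I$ and $b\in\mathbb F_2^J$. Call the row $a$ *narrow* if $f(a,\cdot)\in\mathsf{DL}(0,k',s')$, and define narrow columns in the same way.

The partition and a uniform $a$ together form a half restriction. By Lemma 8, with probability at least $1-\varepsilon$, all the restricted CNF formulas of $f$ have trees of depth at most $K_ct$. Each test is then a union of at most $2^{K_ct}$ many $(0,k')$-tests, one for each accepting leaf. Listing these consecutively, with the label of the original rule, shows that the row is narrow. By symmetry, a uniform column is also narrow with probability at least $1-\varepsilon$.

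*Algorithm.* Let $\beta=\beta(k',s',\varepsilon)$ and $m=\lceil1/(\varepsilon\beta)\rceil$. We use two copies of the algorithm of Corollary 4:

- the row learner $\mathcal R$ on $\mathbb F_2^J$, with parameters $(k',s',\varepsilon)$;
- the column learner $\mathcal L$ on $\mathbb F_2^I$, with parameters $(k',s',\varepsilon/m)$.

Independently draw random strings $\omega_{\mathcal R}$ and $\omega_{\mathcal L}$ for them, and uniform rows $a_1,\dots,a_m$. For every column $b$, let $h_b$ be the output of $\mathcal L$ on $f(\cdot,b)$ with randomness $\omega_{\mathcal L}$. Say that $b$ *passes* if $h_b(a_j)=f(a_j,b)$ for all $j\le m$. Define

$$g(a,b)=\begin{cases}h_b(a)&\text{if }b\text{ passes},\\0&\text{otherwise.}\end{cases}$$

The value $h(a,b)$ is obtained by running $\mathcal R$ on $g(a,\cdot)$ with randomness $\omega_{\mathcal R}$, and evaluating its output at $b$.

*Running time.* Since $\mathcal R$ is non-adaptive, the set $B$ of columns it queries is determined by $\omega_{\mathcal R}$ and is the same for every row. During training we compute and validate $h_b$ only for $b\in B$. These queries to $f$ are non-adaptive. Once the results are stored, $h$ can be evaluated without further queries. For fixed $c$, the quantities $2^{k'}$, $s'$ and $m$ are polynomial in $s$, $2^k$ and $1/\varepsilon$. Both the training time and the size of a circuit for $h$ are therefore polynomial.

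*Error.* Probabilities below are over the algorithm's randomness and an independent uniform point $x=(a,b)$. Let $e_b=\Pr_{a'}(h_b(a')\ne f(a',b))$. The validation rows are independent of $h_b$, so

$$\Pr\big(g(x)=-f(x)\big)=\mathbb E\big[e_b(1-e_b)^m\big]\le\frac1m\le\varepsilon\beta.\tag{3}$$

For a narrow column, Corollary 4 gives $\mathbb E\,e_b\le\varepsilon/m$. Such a column fails validation with probability at most $m\,\mathbb E\,e_b\le\varepsilon$. Hence

$$\Pr\big(g(x)=0\big)\le2\varepsilon.\tag{4}$$

Call the row $a$ *good* if it is narrow and $\Pr_{b'}(g(a,b')=-f(a,b'))\le\beta$. By (3) and Markov's inequality, $a$ is good with probability at least $1-2\varepsilon$.

Now fix the partition, $\omega_{\mathcal L}$, the validation rows and a good row $a$. This fixes the function $g(a,\cdot)$, while $\omega_{\mathcal R}$ and $b$ remain uniform and independent. By Corollary 4, the conditional probability that $h(x)=-g(x)$ is at most $\varepsilon$. Therefore

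$$\Pr\big(h(x)=-g(x)\big)\le3\varepsilon.\tag{5}$$

If $h(x)\ne f(x)$, then one of the events in (3), (4) and (5) occurs. The expected error is thus at most $6\varepsilon$.

*Confidence.* Run the construction with $\varepsilon/48$ in place of $\varepsilon$. By Markov's inequality, its error is at most $\varepsilon/4$ with probability at least $1/2$. Make $\lceil\log(2/\delta)\rceil$ independent runs. Use fresh uniform queries to estimate all their errors within $\varepsilon/4$, with total failure probability at most $\delta/2$. With probability at least $1-\delta$, the hypothesis with the smallest estimate has error at most $3\varepsilon/4$. ∎

## 5 A Lower Bound for Parity Weak Learners

Under any distribution, an $s$-term DNF formula has absolute correlation at least $1/(2s+1)$ with some parity [10]. This is the weak-learning property that the Harmonic Sieve boosts. Krause's result [12] rules out the same property for AND-decision lists. However, a booster working under $\mu$ only needs it for distributions whose density relative to $\mu$ is $\mathrm{poly}(1/\varepsilon)$, and a lower bound on exact representation does not address that case. We show that the property fails there too.

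**Theorem 9.** *For every $\gamma>0$ there is a constant $C$ such that, for infinitely many $n$, there are $f\in\mathsf{DL}(1,0,n)$ and a distribution $D$ on $\{0,1\}^n$ with*

$$\max_xD(x)\le(\log n)^C\,2^{-n}\qquad\text{and}\qquad\max_S\big|\mathbb E_{x\sim D}[f(x)\chi_S(x)]\big|\le n^{-\gamma}.$$

We start from an alternating list that is hard for low-degree parities. We then replace each variable by a DNF formula that is rarely satisfied. This lifting step, in the style of [18], is carried out in Appendix C. To keep the density small, the starting distribution must be supported on inputs with few ones. The next lemma adapts Beigel's argument for ODD-MAX-BIT [2] to such inputs.

**Lemma 10.** *Let $d,L\ge1$ be integers, and put $t=4d^29^d$ and $R=2Lt$. Divide the coordinates of $\{0,1\}^R$ into blocks $B_1,\dots,B_{2L}$ of size $t$. Let $F(y)=(-1)^j$, where $B_j$ is the last block in which $y$ has a one, and let $F(0)=1$. There is a distribution $\pi$ on $Y=\{y:|y|\le2t\}$ such that $|\mathbb E_\pi[F\chi_A]|\le2^{-L}$ whenever $|A|\le d$.*

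Here $|y|$ is the Hamming weight. We use the following inequality of Ehlich–Zeller and Rivlin–Cheney, as stated in [15]. Suppose that a real polynomial $q$ satisfies $b_1\le q(j)\le b_2$ for $j=0,\dots,t$, and that $|q'(\xi)|\ge\lambda>0$ for some $\xi\in[0,t]$. Then

$$(\deg q)^2\ge\frac{\lambda t}{\lambda+b_2-b_1}.\tag{6}$$

*Proof of Lemma 10.* Suppose that no such $\pi$ exists. By the minimax theorem, some convex combination $p$ of the functions $\pm\chi_A$ with $|A|\le d$ satisfies $F(y)p(y)>2^{-L}$ throughout $Y$. Let $M_i$ be the maximum of $|p(y)|$ over the points of $Y$ supported on the first $2i$ blocks. Then $M_0>2^{-L}$ and $M_L\le1$. We reach a contradiction by showing that $M_{i+1}\ge2M_i$ for $i<L$.

Let $y$ attain $M_i$. Split its ones into $2d$ groups, possibly empty, each of size at most $t/d$. For $z\in\{0,1\}^{2d}$, let $P(z)$ be the value of $p$ when only the groups selected by $z$ are kept. Then $P$ is a multilinear polynomial of degree at most $d$.

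Put $\lambda=\max_{|z|\le d}|P(z)|$. By Möbius inversion, a monomial of degree $j\le d$ has a coefficient of absolute value at most $2^j\lambda$. Hence

$$M_i=|P(1,\dots,1)|\le\sum_j\binom{2d}j2^j\lambda=9^d\lambda.$$

We have found a point $y'$, supported on the first $2i$ blocks, with $|y'|\le t$ and $|p(y')|=\lambda\ge9^{-d}M_i$.

One of the blocks $B_{2i+1}$ and $B_{2i+2}$ has label $-F(y')$. Let $q(j)$ be the average of $F(y')p(y'+z)$ over the points $z$ of weight $j$ supported on that block. By symmetrization [14], $q$ agrees with a polynomial of degree at most $d$. All the points $y'+z$ lie in $Y$, so

$$q(0)=\lambda\qquad\text{and}\qquad-M_{i+1}\le q(j)<0\quad\text{for }1\le j\le t.$$

In particular, $|q'(\xi)|\ge\lambda$ for some $\xi\in[0,1]$. Inequality (6) gives $d^2\ge\lambda t/(2\lambda+M_{i+1})$. Therefore $M_{i+1}\ge(4\cdot9^d-2)\lambda\ge2M_i$. ∎

**Remark 11.** Theorem 9 concerns the guarantee that boosting requires of its weak learner. It does not assert that a particular booster will produce the distribution $D$.

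## 6 Conclusion

AND-decision lists are learnable in polynomial time from membership queries under the uniform distribution, although parities are not weak learners for them. The result extends to tests made of constant-width CNF formulas and logarithmically many parity constraints. The correction step of Lemma 6 allows one precision to serve for every rule of the list.

The most direct remaining question is whether the factor $2^k$ can be removed, so that the tests may be arbitrary affine subspaces. A half restriction need not simplify a dense system of equations, so Section 4 does not cover that case. We have also not optimized the exponent of the running time, which is large and grows with $c$. Finally, our hypothesis is a general circuit, and it would be interesting to know whether a decision list can be output instead.

## A Preliminaries

We need the Goldreich–Levin theorem [6] for real-valued functions and with non-adaptive queries. We recall Rackoff's proof, which gives this form.

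**Lemma 12.** *Given $\theta,\delta\in(0,1)$ and queries to $\phi:\mathbb F_2^n\to[-1,1]$, a non-adaptive algorithm outputs a list of sets in time $\mathrm{poly}(n,1/\theta,\log(1/\delta))$. With probability at least $1-\delta$, the list contains every $S$ with $|\hat\phi(S)|\ge\theta$.*

*Proof.* The case $n=0$ is trivial. Otherwise let $r$ be least with $2^r-1\ge2n/\theta^2$, and draw uniform points $z_1,\dots,z_r$. For nonempty $A\subseteq[r]$ put $z_A=\sum_{j\in A}z_j$. These points are uniform and pairwise independent. Query $\phi$ at every $z_A+e_i$, where $e_i$ is the $i$th unit vector. For each $\sigma\in\{-1,1\}^r$ compute

$$Z_i=\frac1{2^r-1}\sum_{A\ne\emptyset}\phi(z_A+e_i)\prod_{j\in A}\sigma_j,$$

and add $\{i:Z_i<0\}$ and its complement to the list.

Fix $S$ with $|\hat\phi(S)|\ge\theta$, and consider the choice $\sigma_j=\chi_S(z_j)$. The summands are then $\phi(z_A+e_i)\chi_S(z_A)$. They are pairwise independent, with mean $\chi_S(e_i)\hat\phi(S)$ and variance at most $1$. By Chebyshev's inequality and a union bound, with probability at least $1/2$ every $Z_i$ has the sign of its mean. In that case $S$ is listed.

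Parseval's identity allows at most $\theta^{-2}$ such sets, so $\lceil\log(1/(\theta^2\delta))\rceil$ repetitions suffice. ∎

## B Proof of Lemma 5

We maintain a function $p:\mathbb F_2^n\to[0,1]$, initially zero. Repeat the following steps at most $4/\theta^2+1$ times, with fresh randomness each time.

1. Apply Lemma 12 to $\phi=1_N-p$ with threshold $\theta$.
2. Take as candidates the functions $\pm\chi_S$ for the listed sets $S$, together with the indicator $1[p\le\eta]$. For each candidate $\psi$, estimate $\langle\phi,\psi\rangle$ within $\theta/4$ from uniform queries.
3. If some estimate is at least $3\theta/4$, take one such $\psi$ and replace $p$ by $p+\theta\psi/2$, clipped to $[0,1]$. Otherwise stop.

Output $G=\{x:p(x)>\eta\}$.

All query points can be drawn in advance. The value $p(x)$ is computed by replaying the updates on one register, whose content is always a multiple of $\theta/2$. Thus $G$ has a circuit of polynomial size. By Lemma 12 and Hoeffding's inequality, within the stated time we can make all the searches and estimates succeed with probability at least $1-\delta$. Assume that they do.

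At each update, $\langle\phi,\psi\rangle\ge\theta/2$ and $|\psi|\le1$. Clipping does not increase the distance from $p$ to $1_N$. So $\|1_N-p\|_2^2$ decreases by at least

$$\theta\langle\phi,\psi\rangle-\theta^2/4\ge\theta^2/4.$$

This quantity starts at most $1$, and hence the algorithm stops in Step 3. At that point $|\hat\phi(S)|\le\theta$ for every $S$, and $\langle\phi,1[p\le\eta]\rangle\le\theta$. The second bound gives

$$\mu(N\setminus G)=\langle p,1[p\le\eta]\rangle+\langle\phi,1[p\le\eta]\rangle\le\eta+\theta.$$

The first bound and (1) give, for every affine subspace $V$,

$$\eta\,\mu(G\cap V)\le\langle p,1_V\rangle\le\mu(N\cap V)+\theta.\qquad∎$$

## C Proof of Theorem 9

Fix an integer $d\ge2\gamma$, and let $m\ge2^{d+1}$ be a large integer. Take $F$, $\pi$, $t$ and $R$ from Lemma 10 with $L=\lceil d\log m\rceil$, and put $w=\lceil\log(mR)\rceil$. Then $t$ is a constant and $R=O(\log m)$.

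*The list.* Use $n=Rmw$ variables, divided into $R$ gadgets. Each gadget consists of $m$ conjunctions of $w$ positive literals, and no two conjunctions share a variable. Let $y_j(x)$ be the disjunction of the conjunctions in gadget $j$, and put $f(x)=F(y_1(x),\dots,y_R(x))$.

List the conjunctions in decreasing order of the block to which their gadget belongs, each with the label of its block, and end with the default label $1$. This computes $f$ with $Rm+1\le n$ rules.

*The distribution.* For $y\in Y$, let $X_y$ be the set of inputs that satisfy exactly $y_j$ conjunctions of gadget $j$, for every $j$. These sets are disjoint, and $f=F(y)$ on $X_y$. To sample from $D$, draw $y\sim\pi$ and then a uniform point of $X_y$. Since $mR\le2^w<2mR$,

$$\mu(X_y)\ge(m2^{-w})^{|y|}(1-2^{-w})^{mR}\ge\tfrac14(2R)^{-2t}.$$

Hence $D(x)\le4(2R)^{2t}2^{-n}\le(\log n)^C2^{-n}$, for a constant $C$ that depends only on $d$.

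*The correlations.* Fix $S$, and let $A$ be the set of gadgets that it meets. Given $y$, the gadgets are independent. So

$$\mathbb E[\chi_S(x)\mid y]=\prod_{j\in A}\kappa_j(y_j)$$

for some functions $\kappa_j:\{0,1\}\to[-1,1]$.

We claim that $|\kappa_j|\le2/m$. Choose a conjunction of gadget $j$ whose variables meet $S$. It is satisfied with probability at most $1/m$. Condition on which conjunction of the gadget, if any, is satisfied. The variable sets of the different conjunctions are then independent. If the chosen conjunction is unsatisfied, the part of the parity on its variables has mean $\pm1/(2^w-1)$, which is at most $1/m$ in absolute value. This proves the claim.

If $|A|>d$, it follows that $|\mathbb E_D[f\chi_S]|\le(2/m)^{d+1}\le m^{-d}$.

If $|A|\le d$, write $\kappa_j(y_j)=\alpha_j+\alpha_j'(-1)^{y_j}$. Then $|\alpha_j|+|\alpha'_j|=\max|\kappa_j|\le1$. The product is therefore a combination of parities of at most $d$ coordinates of $y$, with coefficients whose absolute values sum to at most $1$. Lemma 10 gives $|\mathbb E_D[f\chi_S]|\le2^{-L}\le m^{-d}$.

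Finally, $n=O(m\log^2m)$, so $n\le m^2$ for large $m$. Thus $m^{-d}\le n^{-d/2}\le n^{-\gamma}$. ∎
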